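# A Single Mamba Layer with Arbitrary Token Divergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep selective state space models such as Mamba can be studied as dynamical systems in which depth plays the role of time. For one feature channel, Vo et al. (2025) found two ways in which tokens diverge: at a polylogarithmic rate, or in finite time. They left the case of several channels open. In this paper, we show that their rate bound already fails with two channels, and that with seven channels no function can replace it. We exhibit one layer, with an integer step size matrix and the identity as input-output matrix, that has global solutions exceeding any given nondecreasing function at all times. The same layer reproduces every sufficiently regular superlogarithmic growth law, including $(\ln t)^2$, $t^\alpha$, $e^t$ and $e^{e^t}$, with bounded additive error. Only the prompt changes. We also characterize the growth of the first token when its step size arguments stay negative. In every dimension its norm obeys three differential inequalities, and rescalings of our layer uniformly approximate every function obeying them.

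## 1 Introduction

Mamba (Gu & Dao, 2024) replaces attention by a linear recurrence whose coefficients depend on the input. To understand a deep stack of such layers, Vo et al. (2025) treated the layer index as a continuous time and studied the resulting differential equation.

With one channel and a positive input-output coefficient, they found a wide gap between two behaviors. If the arguments of the step size function are negative and suitably ordered, the $l$-th token is $O((\ln t)^l)$. If one argument is positive, the solution blows up. They contrasted this with self-attention, where tokens typically grow exponentially.

The gap has a simple cause. A growing token either shrinks its own step size exponentially or is driven by a superlinear vector field. Both mechanisms are present in every dimension, so one might expect some form of the gap to persist. We show that it disappears, even for a single fixed choice of weights.

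### 1.1 Background: Mamba

An S6 layer acts on a prompt $\mathbf x=(x_1,\dots,x_L)$ of tokens in $\mathbb R^D$. In channel $d$ it computes

$$h_{dl}=e^{-a_d\Delta_d(x_l)}h_{d,l-1}+\Delta_d(x_l)\,x_{dl}\,S_Bx_l,\qquad h_{d0}=0,$$

and outputs $(S_Cx_l)^\top h_{dl}$. Here $a_d>0$, and the step sizes are

$$\Delta_d(x)=\operatorname{sp}\big((S_\Delta x)_d\big),\qquad \operatorname{sp}(u)=\ln(1+e^u),\qquad S_\Delta\in\mathbb R^{D\times D}.$$

The output depends on $S_B,S_C\in\mathbb R^{N\times D}$ only through the *input-output matrix* $M=S_C^\top S_B$.

We call $M$ *positive* if $q(x)=x^\top Mx>0$ for all $x\ne0$. We call a token $x$ *closed* if every entry of $S_\Delta x$ is negative. In one channel, these two conditions define the slow-divergence scenario of Vo et al.

### 1.2 Contribution

We prove three results.

1. **The possible growth laws.** The norm $\rho$ of a first token that stays closed satisfies $e^{-A\rho}\le\rho'\le A\rho^3$ and $|\rho''|\le A\rho'^2$ for some $A$. Conversely, one seven-channel layer reproduces, with bounded error, every sufficiently large function satisfying these inequalities with a small constant. Rescaling the layer allows any constant and any accuracy.

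2. **No rate bound exists.** For the same layer and every prompt length, all tokens can follow a prescribed regular growth law. They can also exceed any prescribed nondecreasing function without blowing up.

3. **One channel is the exact range of the polylogarithmic bound.** A fixed two-channel layer has global solutions that grow faster than any given power of $t$.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 recalls the dynamical system. Section 4 states the results and explains the construction. Section 5 gives conclusions and limitations. The proofs are in Appendix A.

**Notations.** We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm, and $e_d$ for the coordinate vectors. Inequalities between vectors are entrywise. We write $f\asymp g$ if $f/g$ lies between two positive constants. Unnumbered constants $c,C$ may change from line to line.

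## 2 Related Work

The closest work is Vo et al. (2025), which combines the hidden attention form of Mamba (Ali et al., 2024) with the continuous-depth approach of Geshkovski et al. (2023). Nguyen et al. (2026) treat several channels with normalization and prove attraction to the first token. Cheng et al. (2026) give finite-depth bounds for a normalized model. In these two models tokens lie on a sphere, so divergence rates do not arise. Gu et al. (2026) compute polynomial growth exponents for the vector fields of residual blocks, including Mamba. To our knowledge, the divergence rates of unnormalized Mamba with several channels have not been determined before.

Algebraic differential equations can have solutions of arbitrarily fast growth (Vijayaraghavan, 1932) and can even be universal (Rubel, 1981). Bournez & Pouly (2020) construct a polynomial system, with an estimated several hundred variables, one coordinate of which approximates any continuous function. Those results allow the equation to be designed freely. Here its form is prescribed, we choose only one matrix, and every coordinate of the first token is monotone.

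Our proof uses two known ideas. First, a flow that always increases the coordinate with the largest linear score is a form of continuous-time fictitious play. Such flows can be chaotic and can have piecewise affine return maps with horseshoes (Sparrow et al., 2008; Ostrovski & van Strien, 2011). Second, the itinerary in a hyperbolic system can be chosen to steer a slow variable or a Birkhoff sum (Gelfreich & Turaev, 2008; Bochi et al., 2016). We build such a system inside an S6 layer and use the steered variable to control the speed of the token.

## 3 Continuous-Depth Dynamics of Mamba

We use the system of Vo et al. (2025):

$$x_{dl}'=\sum_{j=1}^lP_{dlj}\,x_{dj},\qquad P_{dlj}=(x_l^\top Mx_j)\,\Delta_d(x_j)\exp\Big(-a_d\sum_{k=j+1}^l\Delta_d(x_k)\Big).\tag{1}$$

The parameters do not depend on $t$. The numbers $P_{dlj}$ are the hidden attention scores. A solution is *global* if it exists on $[0,\infty)$. The first token $z=x_1$ evolves on its own:

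$$z_d'=q(z)\operatorname{sp}\big((S_\Delta z)_d\big)\,z_d.\tag{2}$$

Theorem 4.3 of Vo et al. assumes $D=1$, $M>0$ and

$$S_\Delta x_L(0)\le\dots\le S_\Delta x_1(0)\le-2.12.\tag{3}$$

It concludes that the solution is global, that $x_l(t)=O((\ln t)^l)$, and that all hidden attention scores tend to zero. For $D>1$ we read (3) entrywise.

## 4 Divergence Rates of Tokens in Mamba

**Table 1.** Growth of closed tokens when $M$ is positive.

| Channels | Tokens | Behavior | Reference |
|---|---|---|---|
| $1$ | any number | $O((\ln t)^l)$ under (3) | Vo et al. (2025) |
| any | first | three necessary inequalities | Proposition 4.1 |
| $7$ | first | the inequalities suffice for approximation | Theorem 4.2, Corollary 4.3 |
| $7$ | any number | prescribed rates, and no upper bound | Theorem 4.4 |
| $2$ | two | faster than any given power | Theorem 4.5 |

### 4.1 Constraints in every dimension

**Proposition 4.1 (Necessary conditions).** *Let $M$ be positive, with $D$ and $S_\Delta$ arbitrary. Let $z$ be a nonzero solution of (2) that is closed on its maximal interval $[0,T)$. Then $\rho=|z|$ increases to infinity, and for some $A>0$,*

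$$e^{-A\rho}\le\rho'\le A\rho^3,\qquad|\rho''|\le A\rho'^2.\tag{4}$$

The first inequality forces at least logarithmic growth. The last says that the speed changes by a bounded factor while the norm increases by one. The proof is in Appendix A.1.

### 4.2 One layer realizes the permitted growth laws

Define

$$S=\begin{pmatrix}
-5&0&0&0&0&7&0\\
-4&1&-4&-1&2&8&-1\\
-7&2&-2&-2&6&5&-1\\
-4&-1&2&1&-4&8&-1\\
-7&-2&6&2&-2&5&-1\\
-6&0&1&0&1&6&0\\
-6&-1&-1&-1&-1&6&-1
\end{pmatrix}.$$

**Theorem 4.2 (Prescribed growth).** *Let $D=7$ and $S_\Delta=S$, and let $M$ be any positive matrix. There are $\delta\in(0,1)$ and $C>0$, depending only on $M$, with the following property. Let $0<T\le\infty$, and let $\varphi:[0,T)\to[1/\delta,\infty)$ be a $C^2$ function that tends to infinity at $T$ and satisfies*

$$e^{-\delta\varphi}\le\varphi'\le\delta\varphi^3,\qquad|\varphi''|\le\delta\varphi'^2.\tag{5}$$

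*Then (2) has a closed solution with maximal interval $[0,T)$ such that $|z(0)|=\varphi(0)$ and, for all $t\in[0,T)$,*

$$\big|\,|z(t)|-\varphi(t)\big|\le C,\qquad C^{-1}\varphi'(t)\le\frac{d}{dt}|z(t)|\le C\varphi'(t).$$

The proof occupies Appendices A.2–A.4. Its idea is as follows. For a closed token, softplus is nearly an exponential. Subtracting a common amount $g$ from all step size arguments therefore slows the token by about $e^{-g}$ and hardly changes its path. Along that path, essentially only the channel with the largest argument grows.

The matrix $S$ makes six channels take turns in one of two cyclic orders, while the seventh stays almost constant. A baker's map decides which order comes next, so the initial token can encode an infinite sequence of choices. One pattern of choices raises $g$ and another lowers it. We choose the sequence that brakes when the token is ahead of $\varphi$ and accelerates when it is behind.

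**Corollary 4.3 (Converse to Proposition 4.1).** *Let $\varphi:[0,T)\to(0,\infty)$ be $C^2$, tend to infinity at $T$, and satisfy (4) for some $A$. For every sufficiently large $\kappa$, the layer $S_\Delta=\kappa S$, $M=\kappa^2I_7$ has a closed solution of (2) with*

$$\sup_{0\le t<T}\big|\,|z(t)|-\varphi(t)\big|\le C/\kappa,$$

*where $C$ is an absolute constant.*

Thus, up to uniform approximation, (4) describes exactly the growth of closed first tokens over all dimensions and all positive layers. Seven channels already produce all of these growth laws.

### 4.3 Prompts of any length

**Theorem 4.4 (No rate bound).** *Let $D=7$, $S_\Delta=S$ and $M=I_7$. Fix any $a_1,\dots,a_7>0$ and $L\ge1$. In each of the following cases there is a prompt satisfying (3) whose solution is global, has all tokens closed at all times, and has the stated property.*

1. *Let $\varphi\to\infty$ be $C^2$ for large $t$, with $0<\varphi'\le\varphi^2$ and $\varphi''=o(\varphi'^2)$. Then $|x_l(t)|=c_l\varphi(t)+O(1)$ as $t\to\infty$, where $c_1=1$ and $c_l\in[3,5]$ for $l\ge2$.*
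2. *Let $\Psi:[0,\infty)\to\mathbb R$ be nondecreasing. Then $|x_l(t)|\ge\Psi(t)$ for all $l$ and all $t\ge0$.*

Part 1 covers $(\ln t)^p$ for $p>1$, $t^\alpha$ for $\alpha>0$, and every iterated exponential. Padding with zero channels gives the same conclusions for every $D\ge7$. Corollary 4.3 and Theorem 4.4 are proved in Appendix A.5.

**Remark 1 (Hidden attention).** Since $\frac d{dt}|z|=\sum_dP_{d11}|z_d|$, the solutions of Theorem 4.2 satisfy $\max_dP_{d11}\ge c\varphi'/\varphi$. Taking $\varphi$ to be a large multiple of $e^{e^t}$ gives a global closed solution whose largest hidden attention score tends to infinity. The decay of these scores therefore does not extend to general $D$ either.

**Remark 2 (Exceptional prompts are unavoidable).** For no layer can part 2 hold, for every $\Psi$, on a set of prompts of positive measure. Choose $\Psi(n)$ so large that the prompts with a global solution and $|x_1(n)|\ge\Psi(n)$ have Gaussian measure at most $2^{-n}$. The prompts in part 2 then form a null set.

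### 4.4 Few channels

**Theorem 4.5 (Two channels).** *Let $D=L=2$, $M=I_2$ and $S_\Delta=\begin{pmatrix}-2&0\\-1&0\end{pmatrix}$, with any $a_1,a_2>0$. For every $\alpha\ge1$ there is a prompt satisfying (3) whose solution is global, has both tokens closed, and satisfies $|x_2(t)|\ge t^\alpha$ for all $t\ge0$.*

Here the first token drives the step size of the second to zero just fast enough to prevent blow-up. The proof is in Appendix A.6.

**Remark 3 (Open sets of prompts).** With three channels, the bound $O(\ln t)$ for the first token fails on an open set. Take $M=I_3$, $S_\Delta z=(z_3-z_2,-z_2,-2z_2)$, and any $z(0)>0$. Then $d\ln z_3/d\ln z_2\le2e^{-z_2}$, so $z_3$ increases to a finite limit $b\ge z_3(0)$. Also $d\ln z_1/d\ln z_2$ is bounded, so the orbit can leave every compact set only with $z_2\to\infty$, and this derivative then tends to $e^b$. Hence $z_2'=z_2^{O(1)}e^{-z_2}$, which gives $z_2\sim\ln t$ and $|z|=(\ln t)^{e^b+o(1)}$.

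## 5 Concluding Remarks

The separation of diverging Mamba tokens into polylogarithmic and explosive ones is special to one channel. With seven channels, the weights need not impose any upper bound on the growth of global solutions, and the prompt alone can select the rate. In particular, the exponential growth typical of self-attention also occurs in Mamba.

Our results concern the idealized system (1), with shared weights and no normalization. The matrix $S$ is specially designed, and we make no claim about trained models. We do not know whether seven is the least dimension in Theorem 4.2, or whether a positive layer can have polynomial growth on an open set of prompts. The characterization by (4) applies to closed first tokens only.

## A Proofs

The inequalities $v/(1+v)\le\ln(1+v)\le v$ give $0<(\ln\operatorname{sp})'\le1$ on $\mathbb R$, and

$$\tfrac12e^u\le\operatorname{sp}(u)\le e^u,\qquad|(\ln\operatorname{sp})'(u)-1|\le e^u\qquad(u\le0).\tag{6}$$

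### A.1 Necessary conditions

*Proof of Proposition 4.1.* Channels that start at zero stay zero. Every other channel keeps its sign, and

$$r_d:=|z_d|'=q(z)\operatorname{sp}((S_\Delta z)_d)\,|z_d|>0.$$

Thus $\rho'=\sum_dr_d=|z'|$. We have $q(z)\asymp\rho^2$ and $\frac12e^{-C\rho}\le\operatorname{sp}((S_\Delta z)_d)\le1$. Since $\rho\ge\rho(0)>0$, the bounds on $\rho'$ follow.

If $T=\infty$, the lower bound on $\rho'$ gives $\rho\to\infty$. If $T<\infty$, this follows from maximality. Finally, differentiating the logarithms of the three factors of $r_d$ gives

$$|r_d'|\le\Big(\frac C{\rho(0)}+C+\frac1{|z_d(0)|}\Big)\rho'\,r_d.$$

Summing over the nonzero channels gives the bound on $\rho''$. ∎

### A.2 A polygonal model

Define the following linear forms of $y\in\mathbb R^7$:

$$X=y_2-3y_3-y_4+3y_5,\qquad Y=2y_2-4y_3-2y_4+4y_5,\qquad Z=y_1-y_3-y_5+y_6,$$

$$g=5y_1-7y_6,\qquad b=y_7,\qquad s=y_1+\dots+y_7.$$

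Then $(Sy)_d=\ell_d-g$, where

$$(\ell_1,\dots,\ell_7)=(0,\ X+Z-b,\ Y-2Z-b,\ -X+Z-b,\ -Y-2Z-b,\ -Z,\ -s).$$

Let $\Sigma=\{Z=0\}$ and $\sigma\in\{+,-\}$. Suppose that $y\in\Sigma$ satisfies

$$0.1\le\sigma X\le0.8,\qquad|Y|\le0.95,\qquad1\le b\le2.\tag{7}$$

Put $p=b-\sigma X$ and $r=b-\sigma Y$. The *ideal $+$ loop* from $y$ is the polygon with successive edges

$$p\,e_1,\qquad(2p+r)\,e_2,\qquad(p+r/3)\,e_3,\qquad(r/3)\,e_6.$$

The ideal $-$ loop uses $e_4,e_5$ in place of $e_2,e_3$. Exchanging these two pairs of coordinates reverses the signs of $X$ and $Y$ and exchanges the two loops. At the vertices of the $+$ loop, the forms take the following values.

| Vertex | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ | $\ell_5$ | $\ell_6$ |
|---|---|---|---|---|---|---|
| start | $0$ | $-p$ | $-r$ | $p-2b$ | $r-2b$ | $0$ |
| after $e_1$ | $0$ | $0$ | $-2p-r$ | $2p-2b$ | $r-2p-2b$ | $-p$ |
| after $e_2$ | $0$ | $2p+r$ | $2p+r$ | $-r-2b$ | $-6p-r-2b$ | $-p$ |
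| after $e_3$ | $0$ | $-2p-r/3$ | $r/3$ | $2p-r/3-2b$ | $r-2b$ | $r/3$ |
| after $e_6$ | $0$ | $-2p$ | $-r/3$ | $2p-2b$ | $r/3-2b$ | $0$ |

By (7), we have $0.2\le p\le b-0.1$ and $0.05\le r\le2b-0.05$. This gives three facts.

- At the five vertices, the maximum of $\ell_1,\dots,\ell_6$ is attained at the pairs $(i,j)=(6,1),(1,2),(2,3),(3,6),(6,1)$. The other four forms are smaller by at least $1/60$.
- By linearity, $\ell_i$ is the unique maximum in the interior of the edge with direction $e_i$.
- For the form $w=\ell_j-\ell_i$ attached to each vertex, the pairs $(w(e_i),w(e_j))$ are $(1,1),(1,1),(1,2),(3,1),(1,1)$. In particular, every switch is transversal.

The endpoint of the loop is $\Phi_\sigma y$ for a linear map $\Phi_\sigma:\Sigma\to\Sigma$. This map preserves $b$ and acts by

$$X\mapsto2X-\sigma b,\qquad Y\mapsto\frac{Y+2\sigma b}3,\qquad g\mapsto g+5p-\frac{7r}3.$$

We use two words of loops. For $b=1$ they act as follows.

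| Word | Image of $(X,Y)$ | Fixed point $(X^*,Y^*)$ | Change in $g$ at the fixed point |
|---|---|---|---|
| $+-$ | $(4X-1,\ (Y-4)/9)$ | $(1/3,-1/2)$ | $-1/3$ |
| $++--$ | $(16X-9,\ (Y-64)/81)$ | $(3/5,-4/5)$ | $4/5$ |

For the last column, note that $(p,r)=(2/3,3/2)$ in both loops of the first word. In the second word, $(p,r)$ alternates between $(2/5,9/5)$ and $(4/5,3/5)$.

Put $J=[0.25,0.75]$ and $J^+=[0.24,0.76]$. Let the *blocks* $\downarrow$ and $\uparrow$ consist of $m$ copies of $+-$ and of $++--$, respectively. For a block $\omega$, let $J_\omega$ be the preimage of $J^+$ under its $X$-map with $b=1$.

**Lemma A.1 (Ideal blocks).** *There are $m\ge2$ and $\Lambda\ge2$ such that $J_\omega\subset J$ and the following hold for a block $\omega$ starting with $b=1$, $X\in J_\omega$ and $Y\in[-0.9,0]$.*

1. *Every loop starts with $0.12\le\sigma X\le0.69$ and $|Y|\le0.9$. The block ends with $Y\in[-0.81,-0.44]$.*
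2. *The block $\uparrow$ raises $g$ by at least $2$, and $\downarrow$ lowers $g$ by at least $2$.*
3. *The increments of $y_1,\dots,y_6$ are at least $1/60$, and their ratios are at most $\Lambda/2$.*

*Proof.* Going backward through $+-$, the successive preimages of $J^+$ are $[-0.38,-0.12]$ and $[0.31,0.44]$. For $++--$ they are

$$[-0.38,-0.12],\quad[-0.69,-0.56],\quad[0.155,0.22],\quad[0.5775,0.61].$$

In both cases the last interval lies in $J$. Going forward from $Y\in[-0.9,0]$, the intermediate values are among $(Y+2)/3$, $(Y+8)/9$ and $(Y-10)/27$. These lie in $[-0.9,0.9]$, and each word ends in $[-0.81,-0.44]$. Induction on the words gives $J_\omega\subset J$ and item 1.

After $k$ words we have $|X-X^*|\le4^{k-m}$ and $|Y-Y^*|\le9^{-k}$. The change in $g$ over a word is affine in $(X,Y)$. The two blocks therefore change $g$ by $-m/3+O(1)$ and $4m/5+O(1)$, uniformly in $m$. Fix $m$ large enough for item 2.

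Each block contains both loops, so it increases all six coordinates by at least $1/60$. The increments are bounded above, which gives $\Lambda$. ∎

### A.3 From the polygon to the Mamba flow

Write $z=\beta y$, where $\beta$ is a large constant. In this subsection, implied constants do not depend on $\beta$. On $W=[1,\infty)^7$, we use $s=|y|$ as the independent variable. Equation (2) becomes

$$\frac{dy}{ds}=F(y),\qquad F_d(y)=\frac{y_d\operatorname{sp}(\beta(Sy)_d)}{\sum_ky_k\operatorname{sp}(\beta(Sy)_k)}.\tag{8}$$

This equation does not involve $M$. Since $F>0$ and $|F|=1$, its solutions stay in $W$ and exist for all later $s$.

Let $Q_\sigma$ be the convex set of $y\in\Sigma$ that satisfy (7), $g\ge\beta$, and $\beta\le y_i\le2\Lambda y_j$ for all $i,j\le6$.

**Lemma A.2 (One loop).** *For large $\beta$, the orbit of (8) from $y\in Q_\sigma$ follows the ideal $\sigma$ loop within distance $O(1/\beta)$ and returns to $\Sigma$ at a point $R_\sigma(y)$. On $Q_\sigma$, the map $R_\sigma-\Phi_\sigma$ has supremum norm and Lipschitz constant $O(1/\beta)$. Along this part of the orbit, $F_7\le e^{-s}$.*

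*Proof.* Within distance $1/2$ of the polygon, the forms $\ell_1,\dots,\ell_6$ are bounded and $g\ge\beta-O(1)$. Hence all softplus arguments are at most $-\beta^2/2$. For $i\le6$, write the numerator in (8) as $\exp(\beta\ell_i-\beta g+\theta_i)$. By (6) and the definition of $Q_\sigma$,

$$\theta_i-\theta_j=O(1),\qquad\nabla\theta_i=O(1/\beta).\tag{9}$$

The seventh numerator is $O(e^{-\beta s})$ times the first, so $F_7\le e^{-s}$. Every numerator has logarithmic gradient $O(\beta)$. Deleting numerators of relative size $O(e^{-c\beta})$ therefore changes $F$ by $O(\beta e^{-c\beta})$ in $C^1$.

Fix a small absolute constant $\gamma>0$. Near each vertex, cut the polygon where the form $w=\ell_j-\ell_i$ of that vertex equals $\pm\gamma$. This divides it into straight pieces and corner pieces. The first and last pieces are half corners, with $0\le w\le\gamma$ and $-\gamma\le w\le0$. By the three facts in Appendix A.2, the following estimates hold on neighborhoods of the pieces whose radius does not depend on $y$ or $\beta$.

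*Straight pieces.* One form $\ell_i$ exceeds the others by a fixed amount. Thus $F=e_i+O(\beta e^{-c\beta})$ in $C^1$. The terminal hyperplane is transversal to $e_i$. By the variational equation and the implicit function theorem, the transition map differs from projection along $e_i$ by $O(\beta e^{-c\beta})$ in $C^1$.

*Corner pieces.* Two forms $\ell_i,\ell_j$ exceed the others by a fixed amount. Up to an error $O(\beta e^{-c\beta})$ in $C^1$,

$$F=(1-\zeta)e_i+\zeta e_j,\qquad\zeta=\big(1+e^{-\beta w+\theta_i-\theta_j}\big)^{-1}.$$

Hence $w(F)\ge1/2$, and we may use $w$ as the independent variable:

$$\frac{dy}{dw}=\frac F{w(F)}.$$

The polygon has velocity $e_i/w(e_i)$ for $w<0$ and $e_j/w(e_j)$ for $w>0$. By (9), the right-hand side differs from this velocity by $O(e^{-\beta|w|}+\beta e^{-c\beta})$. The integral of this error is $O(1/\beta)$.

Again by (9), the derivative of the right-hand side along $\ker w$ is $O(1/\beta)$. Variations at fixed $w$ stay in $\ker w$. Gronwall's inequality therefore shows that the derivative of the transition map is the identity up to $O(1/\beta)$. So this map is within $O(1/\beta)$ in $C^1$ of the translation given by the polygon.

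For large $\beta$, these error bounds prevent a first exit from the neighborhoods in which they hold. Composing the nine transition maps gives $R_\sigma-\Phi_\sigma=O(1/\beta)$ in $C^1$. The Lipschitz bound follows because $Q_\sigma$ is convex. ∎

Write $\Phi_\omega$ and $R_\omega$ for the compositions along a block. The vector $\Phi_\omega v-v$ depends only on $X(v)$, $Y(v)$ and $b(v)$. Choose $K\ge3$ such that, for both blocks,

$$|\Phi_\omega v-v|\le K\max\{|X(v)|,|Y(v)|,|b(v)|\}.$$

Define

$$\mathcal C=\{v\in\Sigma:\ |Y(v)|\le|X(v)|,\ \ |b(v)|\le|X(v)|,\ \ |v|\le K|X(v)|\},$$

$$H=\{y\in\Sigma:\ -0.9\le Y\le0,\ \ 1\le b\le1+\beta^{-1}-e^{-s},\ \ \beta\le y_i\le\Lambda y_j\ \ (i,j\le6)\}.$$

An *arc* is a curve in $H$, parametrized continuously by $X\in J$, such that the difference of any two of its points lies in $\mathcal C$.

**Lemma A.3 (Free choice of the next block).** *For large $\beta$ the following holds. Take an arc on which $g\ge2\beta$, and either block $\omega$. Then $R_\omega$ maps a compact subset of this arc homeomorphically onto an arc. On this subset:*

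1. *$R_\omega$ multiplies differences of $X$ by at least $4$ in absolute value.*
2. *The block raises $s$ by an amount in $[1,C]$. It changes $g$ by at least $1$ in the direction of $\omega$.*
3. *Throughout the block, $|\ell_i|\le C$ and $y_i\ge s/C$ for $i\le6$, and $\beta Sy\le-3$.*

*Proof.* Take the part of the arc with $X\in J_\omega$. By Lemma A.2, $b$ increases and $b+e^{-s}$ does not increase during a loop. Thus $b=1+O(1/\beta)$.

We apply Lemma A.2 to the loops of the block in turn. The values of $X,Y$ and all increments differ from those in Lemma A.1 by $O(1/\beta)$. The inequalities in that lemma leave a fixed margin, and the total displacement is bounded. Hence each loop starts in the appropriate $Q_\sigma$, and items 2 and 3 hold. The increments of $y_1,\dots,y_6$ have ratios at most $\Lambda$, so the block ends in $H$.

Let $v$ be the difference of two starting points, and let $\tilde v$ be the difference of their images. For some $\lambda\ge16$ and $\nu\in(0,1)$,

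$$X(\Phi_\omega v)=\lambda X(v)-(\lambda-1)X^*b(v),\qquad Y(\Phi_\omega v)=\nu Y(v)+(1-\nu)Y^*b(v).$$

Since $v\in\mathcal C$, $|X^*|\le3/5$ and $|Y^*|\le1$, we get

$$|X(\Phi_\omega v)|\ge7|X(v)|,\qquad|Y(\Phi_\omega v)|,\,|b(\Phi_\omega v)|\le|X(v)|,\qquad|\Phi_\omega v|\le2K|X(v)|.$$

Lemma A.2 gives $\tilde v=\Phi_\omega v+O(|X(v)|/\beta)$. Thus $|X(\tilde v)|\ge4|X(v)|$ and $\tilde v\in\mathcal C$.

The final value of $X$ is therefore a continuous injective function of the initial value in $J_\omega$. Its endpoint values are within $O(1/\beta)$ of $0.24$ and $0.76$. Restricting to the preimage of $J$ completes the proof. ∎

### A.4 Steering the speed

Fix $\beta$ as in Lemma A.3. From now on, constants may depend on $\beta$ and $M$, but not on $\delta$ or $\varphi$. We will reduce $\delta$ finitely many times.

The original time is recovered from an orbit of (8) by

$$\frac{dt}{ds}=e^{\psi(y)},\qquad e^{-\psi(y)}=\beta^2q(y)\sum_dy_d\operatorname{sp}(\beta(Sy)_d).$$

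The functions $\ln q$, $\ln y_d$ and $\ln\operatorname{sp}(\beta(Sy)_d)$ are Lipschitz on $W$. Hence so are $\psi$ and $F$. During every block, Lemma A.3(3) and (6) give

$$\psi=\beta g-3\ln s+O(1).\tag{10}$$

*Proof of Theorem 4.2.*

**Step 1: the target and the initial arc.** Let $s_0=\varphi(0)/\beta$, and let $\tau:[s_0,\infty)\to[0,T)$ be the inverse of $\varphi/\beta$. Put

$$h=\ln\tau',\qquad G(s)=\frac{h(s)+3\ln s}\beta.$$

We have $\tau'=\beta/\varphi'$ and $h'=-\beta\varphi''/\varphi'^2$. For small $\delta$, condition (5) and $\varphi\ge1/\delta$ therefore give

$$|h'|\le\beta\delta,\qquad|G'|\le4\delta,\qquad G\ge\frac1\beta\ln\frac1{\beta^2\delta},\qquad G(s_0)\le\frac{s_0}{10}.\tag{11}$$

Let $\Gamma_0$ consist of the points

$$\frac{s_0-1}{36}(7,6,6,6,6,5,0)+\frac{G(s_0)}{12}(e_1-e_6)+\xi\,(0,-1,-\tfrac12,1,\tfrac12,0,0)+e_7,\qquad\xi\in J.$$

They satisfy $X=\xi$, $Y=Z=0$, $b=1$, $s=s_0$ and $g=G(s_0)$. For small $\delta$, their first six coordinates exceed $\beta$ and have ratios below $2$. Thus $\Gamma_0$ is an arc.

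For an orbit starting in $\Gamma_0$, set $t(s_0)=0$ and define

$$k(s)=g(y(s))-G(s),\qquad E(s)=\big(t(s)-\tau(s)\big)e^{-h(s)}.$$

Both vanish at $s_0$. A positive $E$ means that the token is late. Along blocks, (10) and differentiation give

$$\psi-h=\beta k+O(1),\qquad E'=e^{\psi-h}-1-h'E.\tag{12}$$

By Lemma A.3 and (11), there is $C_0\ge1$ such that the following hold for small $\delta$.

- Each block has length in $[1,C_0]$, and $k$ varies by at most $C_0$ during it.
- Each block changes $k$ by at least $1/2$ in its own direction.
- The values of $g-G(s)$ at two points of an arc differ by at most $C_0$.

By (12), we can fix $B>0$ such that

$$k\ge B-3C_0\ \Rightarrow\ e^{\psi-h}\ge2,\qquad k\le-B+3C_0\ \Rightarrow\ e^{\psi-h}\le\tfrac12.\tag{13}$$

**Step 2: choosing the blocks.** We construct nonempty compact sets $\Gamma_0\supset\Gamma_1\supset\cdots$ such that the first $n$ blocks map $\Gamma_n$ homeomorphically onto an arc. For an orbit from $\Gamma_n$, let $s_1<\dots<s_n$ denote the ends of these blocks.

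Given $\Gamma_n$, pick any reference orbit from it, and mark its quantities with hats. Set

$$U_n=\begin{cases}-B&\text{if }\hat t(\hat s_n)>\tau(\hat s_n),\\B&\text{otherwise.}\end{cases}$$

Choose the block $\uparrow$ if $\hat k(\hat s_n)\le U_n$, and $\downarrow$ otherwise. Lemma A.3 then defines $\Gamma_{n+1}$.

For every orbit from $\Gamma_{n+1}$, this rule has the following effect.

> $(*)$ If $|k(s_n)-U_n|>C_0$, the next block moves $k$ toward $U_n$ by an amount in $[1/2,C_0]$. Otherwise it moves $k$ by at most $C_0$.

By induction, $|k(s_n)|\le B+2C_0$. For small $\delta$, (11) then gives $g\ge2\beta$ on every arc, so Lemma A.3 applies at every stage.

Fix an orbit $y$ starting in $\bigcap_n\Gamma_n$, which is nonempty by compactness. Along it, $|k|\le B+3C_0$, and hence

$$|\psi-h|\le C.\tag{14}$$

**Step 3: the reference orbits measure lateness correctly.** Compare $y$ with the reference orbit $\hat y$ of stage $n$. Both start in $\Gamma_n$. By Lemma A.3(1) and the definition of $\mathcal C$,

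$$|s_j-\hat s_j|\le|y(s_j)-\hat y(\hat s_j)|\le K4^{j-n}\qquad(0\le j\le n).$$

Since $|F|=1$, it follows that $|y(s_j)-\hat y(s_j)|\le2K4^{j-n}$. Gronwall's inequality on each block gives

$$|y(s)-\hat y(s)|\le Ce^{-(s_n-s)/C_0}\qquad(s_0\le s\le s_n).$$

Assume $\beta\delta\le1/(2C_0)$. Using the Lipschitz bound on $\psi$, then (14), then (11), we obtain

$$|t(s_n)-\hat t(s_n)|\le C\int_{s_0}^{s_n}e^{h(s)}e^{-(s_n-s)/C_0}\,ds\le Ce^{h(s_n)}.$$

Since $|s_n-\hat s_n|\le K$, the same bounds show that $\hat t-\tau$ changes by at most $Ce^{h(s_n)}$ between $s_n$ and $\hat s_n$. Hence there is $C_1>0$, independent of $n$ and $\delta$, such that

$$E(s_n)>C_1\ \Rightarrow\ U_n=-B,\qquad E(s_n)<-C_1\ \Rightarrow\ U_n=B.\tag{15}$$

**Step 4: lateness stays bounded.** Put $n_*=\lceil4B+4C_0\rceil$. By $(*)$, if $U_j=U$ for $n-n_*\le j<n$, then $|k(s_n)-U|\le2C_0$. In that case,

$$|k-U|\le3C_0\quad\text{on }[s_n,s_{n+1}].\tag{16}$$

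By (14), there is a constant $C_2\ge1+\sup|e^{\psi-h}-1|$. Set

$$\Theta=(n_*+1)C_0,\qquad E_*=C_1+C_2\Theta+1,$$

and reduce $\delta$ so that $\beta\delta E_*\le1/4$.

Suppose that $|E|$ first reaches $E_*$ at $s^*\in[s_n,s_{n+1}]$. Up to $s^*$, (12) gives $|E'|\le C_2$. Hence $s^*-\Theta>s_0$, and on $[s^*-\Theta,s^*]$ the function $E$ has constant sign and $|E|>C_1$. This interval contains $s_{n-n_*},\dots,s_n$.

If $E(s^*)=E_*$, then (15) and (16) give $k(s^*)\le-B+3C_0$. By (12) and (13),

$$E'(s^*)\le-\tfrac12+\tfrac14<0.$$

This contradicts the choice of $s^*$. If $E(s^*)=-E_*$, the same argument gives $E'(s^*)\ge1-\frac14>0$, which is again a contradiction. Thus $|E|<E_*$ for all $s\ge s_0$.

**Step 5: conclusion.** We have shown that $|t(s)-\tau(s)|<E_*\tau'(s)$. Within distance $2E_*$ of $s$, (11) gives $\tau'\ge e^{-1/2}\tau'(s)>\frac12\tau'(s)$. Together with $t(s)\ge0$, this yields

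$$\tau\big(\max\{s_0,s-2E_*\}\big)\le t(s)\le\tau(s+2E_*).$$

So $t(s)$ increases to $T$, and $z=\beta y$ solves (2) on the maximal interval $[0,T)$ with

$$\big|\,|z|-\varphi\big|\le2\beta E_*.$$

By (14) and (11), $\frac d{dt}|z|=\beta e^{-\psi}\asymp\beta e^{-h(\varphi/\beta)}=\varphi'$. Finally, $Sz\le-3$ by Lemma A.3(3), so $z$ is closed. ∎

For later use, note that (10) and Lemma A.3(3) also give, with $\rho=|z|$,

$$e^{(Sz)_d}\le C\rho'/\rho^3\qquad(1\le d\le7).\tag{17}$$

### A.5 Rescaling and longer prompts

*Proof of Corollary 4.3.* The function $\tilde\varphi=\kappa\varphi$ satisfies

$$\kappa e^{-(A/\kappa)\tilde\varphi}\le\tilde\varphi'\le A\kappa^{-2}\tilde\varphi^3,\qquad|\tilde\varphi''|\le(A/\kappa)\tilde\varphi'^2.$$

For large $\kappa$, Theorem 4.2 with $M=I_7$ applies to $\tilde\varphi$ and gives a solution $\tilde z$. Then $z=\tilde z/\kappa$ solves (2) with $S_\Delta=\kappa S$ and $M=\kappa^2I_7$, and its error is at most $C/\kappa$. ∎

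**Lemma A.4 (Later tokens).** *Fix the layer and the length $L$ of Theorem 4.4. Let $\varphi$ satisfy the hypotheses of Theorem 4.2 with $T=\infty$, and let $z$ be the solution constructed there. Assume that $\varphi'\le\varphi^2$ and that $\varphi(0)$ exceeds a constant depending only on $L$ and the $a_d$. Then the prompt $(z(0),4z(0),\dots,4z(0))$ satisfies (3) and has a global solution with all tokens closed. For $l\ge2$, we have $|x_l|\ge|z|$ and $x_l=c_lz+O(1)$ with $c_l\in[3,5]$.*

*Proof.* Constants in this proof may depend on $L$ and the $a_d$. Condition (3) follows from $Sz(0)\le-3$.

For $l\ge2$, write $x_l=m_lz+f_l$ with $f_l\perp z$. Consider the solution for as long as $m_l\in[3,5]$ and $\|f_l\|\le1$ for all $l\ge2$. Since $\rho'\le C\rho^2$, inequality (17) gives

$$\Delta_d(x_l)\le e^{(Sx_l)_d}\le Ce^{3(Sz)_d}\le C\rho'/\rho^5\le C/\rho^3.\tag{18}$$

In (1), the term $j=1$ equals $m_lz'$ multiplied entrywise by $1+O(\rho^{-3})$. By (18), each term with $j\ge2$ is $O(\rho'/\rho^2)$. Thus

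$$x_l'=m_lz'+\varepsilon_l,\qquad\|\varepsilon_l\|\le C\rho'/\rho^2.$$

It follows that $f_l'=\varepsilon_l-m_l'z$. Using $f_l\cdot z=0$ and its derivative, we find

$$\tfrac12\big(\|f_l\|^2\big)'=f_l\cdot\varepsilon_l,\qquad m_l'=\frac{\varepsilon_l\cdot z+f_l\cdot z'}{\|z\|^2}=O(\rho'/\rho^2).$$

Integration gives $\|f_l\|+|m_l-4|\le C/\rho(0)$. For large $\rho(0)=\varphi(0)$, the assumed bounds therefore never fail. The solution is global because $z$ is, and all tokens are closed by (18).

Finally, $m_l$ converges to some $c_l\in[3,5]$ with $|m_l-c_l|\le C/\rho$. This gives $x_l=c_lz+O(1)$, and $|x_l|\ge3\rho-\sqrt7\ge\rho$. ∎

*Proof of Theorem 4.4.* We construct the inverse of the target function. Let $n_0$ be large. Suppose that $\chi:[n_0,\infty)\to[0,\infty)$ is a $C^2$ bijection with

$$v^{-2}\le\chi'(v)\le e^{\delta v},\qquad|\chi''|\le\delta\chi'.\tag{19}$$

Then $\tilde\varphi=\chi^{-1}$ satisfies the hypotheses of Lemma A.4.

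*Part 1.* Let $\chi_0$ be the inverse of $\varphi$ near infinity. Then $\chi_0'\ge v^{-2}$ and $\chi_0''/\chi_0'\to0$. In particular, $\chi_0'(v)=e^{o(v)}$ and $\chi_0(v)=e^{o(v)}$. For large $n_0$, the function

$$\chi(v)=\chi_0(v)-\chi_0(n_0)e^{-\delta(v-n_0)}$$

satisfies (19). For large $v$ we also have $\chi_0(v-1)\le\chi(v)\le\chi_0(v)$. Hence $\tilde\varphi=\varphi+O(1)$, and Lemma A.4 gives the claim.

*Part 2.* By Theorem 4.2 and Lemma A.4, it suffices to achieve $\tilde\varphi\ge\Psi_1:=\Psi+C$, with $C$ from Theorem 4.2. Take $n_0\ge\max\{2,\Psi_1(1)\}$ large.

The function $\eta(v)=\delta/(\pi\cosh\delta v)$ has integral $1$ and satisfies $|\eta'|\le\delta\eta$. For $j\ge1$, choose $n_j\ge n_{j-1}+1$ so large that

$$\int_{-\infty}^{\Psi_1(j+1)}\eta(v-n_j)\,dv\le2^{-j-1}.$$

Define $\chi$ by

$$\chi(n_0)=0,\qquad\chi'(v)=v^{-2}+\sum_{j\ge1}\eta(v-n_j).$$

The spacing of the $n_j$ gives $\chi'\le3$, so (19) holds. Each term of the sum adds at least $1/2$ to $\int_{n_0}^\infty\chi'$, so $\chi\to\infty$.

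For an integer $k\ge1$ with $\Psi_1(k+1)\ge n_0$, we have

$$\chi(\Psi_1(k+1))\le\frac1{n_0}+(k-1)+\sum_{j\ge k}2^{-j-1}\le k.$$

Since also $\tilde\varphi\ge n_0\ge\Psi_1(1)$, we get $\tilde\varphi(k)\ge\Psi_1(k+1)$ for every integer $k\ge0$. By monotonicity, $\tilde\varphi\ge\Psi_1$ on $[0,\infty)$. ∎

### A.6 Two channels

*Proof of Theorem 4.5.* We use the shooting argument of Ważewski (1947). Take $x_1=(u,0)$ and $x_2=(v,w)$ with $u,v,w>0$. System (1) becomes

$$u'=u^3\operatorname{sp}(-2u),$$

$$\frac{v'}v=(v^2+w^2)\operatorname{sp}(-2v)+e^{-a_1\operatorname{sp}(-2v)}\frac{u'}u,\qquad\frac{w'}w=(v^2+w^2)\operatorname{sp}(-v).$$

Let $u(0)=u_0$ be large. The function $u^3\operatorname{sp}(-2u)$ is bounded for $u>0$, so $u$ is global. By (6), $(e^{2u})'\ge u^3\ge1$, and hence $e^{2u}\ge t$. We use $u$ as the independent variable.

Put $\lambda=4\alpha+3\ge7$, and consider the region

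$$\lambda\le v/u\le\lambda+1,\qquad(\lambda-3)u\le2\ln w\le(\lambda+1)u.$$

In this region $v\le w$, and (6) gives

$$\Big|\frac d{du}\ln\frac vu\Big|\le4e^{(3-\lambda)u}+a_1e^{-2\lambda u}.$$

Set $v(0)=(\lambda+\frac12)u_0$. For large $u_0$, the last estimate keeps $v/u$ strictly between $\lambda$ and $\lambda+1$ while the solution is in the region. An exit is therefore possible only through one of the two faces defined by $w$.

On the upper face,

$$\frac{d\ln w}{du}\ge\frac{e^{2u}}{2u^3}>\frac{\lambda+1}2.$$

On the lower face,

$$\frac{d\ln w}{du}\le4e^{-u}<\frac{\lambda-3}2.$$

Both faces are thus crossed transversally and outward. In the closed interval of allowed values of $w(0)$, the values that exit through the upper face and those that exit through the lower face form disjoint relatively open sets. Each contains an endpoint. By connectedness, some value belongs to neither set.

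The corresponding solution stays in the region, so it is global and both tokens are closed. It satisfies

$$|x_2|\ge w\ge e^{2\alpha u}\ge t^\alpha.$$

Condition (3) holds because $v(0)>u_0\ge2.12$. ∎
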